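\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\bm}{\boldsymbol}
\def\proof{{\noindent\bf Proof.}\quad}
\def\var{\mathrm{var}}
\def\diag{\mathrm{diag}}
\def\tr{\mathrm{tr}}
\def\im{\mathrm{i}}
\def\A{{\bf A}}
\def\B{{\bf B}}
\def\D{{\bf D}}
\def\G{{\bf G}}
\def\I{{\bf I}}
\def\R{{\bf R}}
\def\bH{{\bf H}}
\def\bS{{\bf S}}
\def\Om{{\bf \Omega}}
\def\bms{{\bm\Sigma}}
\def\w{{\bm w}}
\def\z{{\bm z}}
\def\g{{\bm g}}
\def\x{{\bm x}}

\title{A Simple Proof of Sum--Max Independence for Testing Alphas in High Dimensional Linear Factor Pricing Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive alpha test of Zhao, Zhao, Feng and Wang (2024) rests on the asymptotic independence of a sum-type statistic and a decorrelated max-type statistic. We give an elementary proof in two steps. One Lindeberg replacement makes the errors Gaussian. For a Gaussian vector, conditioning on the maximum amounts to redrawing a bounded number of coordinates, which has a negligible effect on the sum. No inclusion--exclusion or moderate deviation theorem is needed. The original proof uses a norm bound that is missing from its statement. We make this bound explicit, show that the statement is false if it is simply omitted, and determine up to a logarithmic factor how far it can be weakened.
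\end{abstract}

\section{Introduction}
Suppose that the returns of $N$ securities over $T$ periods follow the linear factor pricing model
\begin{align}\label{model}
Y_{it}=\alpha_i+\bm\beta_i^\top {\bf f}_t+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\end{align}
where ${\bf f}_t$ collects a fixed number $p$ of observed factors and $\bm\varepsilon_t=(\varepsilon_{1t},\dots,\varepsilon_{Nt})^\top$ has covariance matrix $\bms$. Whether the factors price every security is decided by testing
\begin{align*}
H_0:\bm\alpha=\bm 0\quad\text{versus}\quad H_1:\bm\alpha\ne\bm 0,\qquad \bm\alpha=(\alpha_1,\dots,\alpha_N)^\top .
\end{align*}
For large $N$, the sum-type test of \citet{PY} is suited to many small alphas and the max-type test of \citet{FLLM} to a few large ones. \citet{ZZFW} decorrelate the $t$-ratios before taking the maximum, and combine the result with the sum-type test by Fisher's method. Their main result, Theorem 3 of that paper, says that the two statistics are asymptotically independent under $H_0$.

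Earlier work on this kind of independence falls into three groups. The first concerns the linear sum and the maximum of a sequence, as in \citet{CT} and \citet{Hsing}. The second concerns quadratic statistics in high dimensional testing. It includes \citet{FJLL} for dependent Gaussian variables, \citet{CFL} for quadratic forms in independent sub-Gaussian variables, and \citet{ZMF} and \citet{LYW} for alpha tests with sub-Gaussian errors. The third concerns the method itself: \citet{Shi} distils the usual proof into a general principle. One expands the event that some coordinate is large by the Bonferroni inequalities. For every finite set of coordinates one builds a proxy for the sum that is independent of them. One then sums the errors over all sets of a given size, and finally lets the size grow. \citet{ZZFW} proceed in this way, with exponential tail bounds for the errors. They also import a moderate deviation estimate and a central limit theorem for quadratic forms.

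In this paper we work with the event that \emph{no} coordinate is large. For a standard Gaussian vector this is a product event, so the conditional law is obtained by redrawing the large coordinates. There are $O_p(1)$ of them, and redrawing them moves the quadratic form by $O_p(\log N)$, against a standard deviation of order $\sqrt N$. That is the whole independence argument (Lemma \ref{gauss}). A single Lindeberg replacement (Lemma \ref{swap}) then carries both marginal limits and their independence over to errors with $8+c$ moments.

The ingredients are classical. The product structure of the no-exceedance event underlies the treatment of linear sums in \citet{CT}, and coupling a vector with a conditioned copy is standard in Poisson approximation \citep{BHJ}. We do not know of an earlier use of this coupling for quadratic forms. Lindeberg replacement with a smoothed maximum is taken from \citet{Chatterjee}, and the stability of the smoothing weights from \citet{CCK}.

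Section 2 defines the statistics and states the results. Section 3 gives an example showing that a hypothesis has to be added to the printed theorem, and Section 4 concludes. The proofs are in the Appendix.

\section{The test procedure}

For a vector, $|\cdot|_k$ is the $\ell_k$ norm. For a random variable, $\|\cdot\|_k$ is the $L^k$ norm. For a matrix, $\|\cdot\|_{L_1}$ is the largest absolute row sum. We apply it only to symmetric matrices, where it is also the largest absolute column sum. All limits are as $N,T\to\infty$.

\subsection{Max-type test}
Let ${\bf F}=({\bf f}_1,\dots,{\bf f}_T)^\top$, $\G=(\bm 1_T,{\bf F})$ and $v=T-p-1$. Let $\bm t=(t_1,\dots,t_N)^\top$ be the vector of OLS $t$-ratios of the intercepts in \eqref{model}. Write $\D$ for the diagonal part of $\bms$, $\R=\D^{-1/2}\bms\D^{-1/2}=(r_{ij})$ and $\Om=\R^{-1}$. Given a symmetric estimator $\hat\Om^{1/2}$ of $\Om^{1/2}$, the max-type statistic is
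\begin{align*}
M_{\hat\Om^{1/2}}=|\hat\Om^{1/2}\bm t|_\infty^2 .
\end{align*}
We keep the labels of \citet{ZZFW} for the assumptions. Their (A2) is not a hypothesis of their Theorem 3.
\begin{itemize}
\item[(A1)] $\bm\varepsilon_t=\bms^{1/2}\bm\xi_t$, where the $\bm\xi_t$ are i.i.d.\ and have independent components $\xi_{it}$ with mean $0$ and variance $1$. The eigenvalues of $\R$ lie in $[c_3^{-1},c_3]$, and $\max_{i\ne j}|r_{ij}|\le r_1<1$.
\item[(A3)] The factors are strictly stationary and independent of the errors, with $|{\bf f}_t|_2^2\le K$ and a positive definite covariance matrix. The matrix $T^{-1}\G^\top\G$ is positive definite for each $T$ and as $T\to\infty$; that is, its least eigenvalue is bounded away from zero in probability.
\item[(A4)] $\|\hat\Om^{1/2}-\Om^{1/2}\|_{L_1}=o_p(1/\log N)$.
\item[(A5)] $E|\xi_{it}|^{8+c}\le K$ for some $c>0$.
\item[(A6)] $\|\R^{1/2}\|_{L_1}\le K$.
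\end{itemize}
One more condition is used in that paper without being listed:
\begin{itemize}
\item[(A7)] $\|\Om^{1/2}\|_{L_1}\le K$.
\end{itemize}
It enters in the proof of their Theorem 1, on which their Theorem 3 relies. There the effect of estimating the variances is bounded by $\|\Om^{1/2}\|_{L_1}$ times a small quantity, and the first factor is treated as a constant.

Two other features of their argument are not needed here. It identifies $\Om^{1/2}\D^{-1/2}\bms^{1/2}$ with $\I_N$, which can fail for the symmetric root of $\bms$. We allow $\bms^{1/2}$ to be any square matrix with $\bms^{1/2}(\bms^{1/2})^\top=\bms$. It also treats weighted sums of the $\xi_{it}$ as sub-Gaussian, which (A5) does not imply. We use only the moments in (A5).

\subsection{Adaptive test}
The sum-type statistic of \citet{PY} is
\begin{align*}
T_{PY}=\frac{N^{-1/2}\sum_{i=1}^N\{t_i^2-v/(v-2)\}}{\frac{v}{v-2}\sqrt{\frac{2(v-1)}{v-4}\big(1+N^{-1}\sum_{i\ne j}\tilde\rho_{ij}^2\big)}} .
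\end{align*}
Here $\tilde\rho_{ij}=\hat\rho_{ij}I(|\hat\rho_{ij}|>\tau)$ is the multiple testing estimator of \citet{BPS}, $\hat\rho_{ij}$ is the sample correlation of the OLS residuals, and $\tau=v^{-1/2}\Phi^{-1}\{1-p_0/(2N^\delta)\}$ with $p_0\in(0,1)$ fixed. \citet{ZZFW} leave the tuning unspecified. We allow any $\delta>0$ such that $N^{1-\delta}=O(T^{1-\gamma})$ for some $\gamma>0$. When $N/T^2\to0$ this covers every $\delta>1/2$, including the customary $\delta=1$.

Put $u^2=2\log N-\log\log N$ with $u>0$, and $F(y)=\exp(-\pi^{-1/2}e^{-y/2})$.

\begin{theorem}[Theorem 3 of \citealp{ZZFW}]\label{main}
Assume $H_0$, (A1), (A3)--(A7) and $N/T^2\to0$. Then for all $x,y\in\mathbb R$,
\begin{align}\label{limit}
P\big(T_{PY}<x,\ M_{\hat\Om^{1/2}}-u^2<y\big)\to\Phi(x)F(y).
\end{align}
\end{theorem}

The two $p$-values therefore converge jointly to independent uniform variables, which calibrates the Fisher combination test.

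\begin{coro}
Whenever \eqref{limit} holds, $-2\log\{1-\Phi(T_{PY})\}-2\log\{1-F(M_{\hat\Om^{1/2}}-u^2)\}$ converges in distribution to $\chi^2_4$.
\end{coro}

The next result is not used in the proof of Theorem \ref{main}. It describes what happens under the printed hypotheses alone. A $t$-ratio has a well known bias of order $T^{-1/2}$ proportional to the skewness of the errors, and the only role of (A7) is to stop $\Om^{1/2}$ from amplifying it. Let $\bm\mu=(\mu_1,\dots,\mu_N)^\top$ with $\mu_i=E\varepsilon_{it}^3/(E\varepsilon_{it}^2)^{3/2}$.

\begin{theorem}\label{sharp}
Assume $H_0$, (A1), (A3)--(A6) and $N/T^2\to0$.
\begin{itemize}
\item[(i)] If $|\Om^{1/2}\bm\mu|_\infty=o(\sqrt{T/\log N})$, then \eqref{limit} holds.
\item[(ii)] If $|\Om^{1/2}\bm\mu|_\infty/\sqrt{T\log N}\to\infty$, then $M_{\hat\Om^{1/2}}/\log N\to\infty$ in probability, and \eqref{limit} fails.
\end{itemize}
\end{theorem}
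In particular, (A7) can be dropped when the errors have zero skewness. Since $|\Om^{1/2}\bm\mu|_2=O(\sqrt N)$, it can also be dropped when $N\log N=o(T)$.

\section{A counterexample}
We show that case (ii) of Theorem \ref{sharp} occurs. Index the securities by the vertices of the rooted tree of depth $n$ in which every non-leaf has $d=4096$ children, so that $d^n\le N\le2d^n$. Its adjacency matrix ${\bf W}$ is the sum of the parent--child matrix and its transpose, so its spectral norm is at most $2\sqrt d=128$. With $\theta=1/256$, put
\begin{align*}
\B=\diag\big\{(1-\theta^2\deg i)^{1/2}\big\}-\theta{\bf W},\qquad \bms=\B^2,\qquad \bms^{1/2}=\B,\qquad T=\lceil N^{3/5}\rceil .
\end{align*}
The diagonal entries of $\B$ lie in $[0.96,1]$, so $\I_N-\B$ has spectral norm at most $0.54$. The matrix $\B^2$ has unit diagonal. Hence $\R=\B^2$, $\R^{1/2}=\B$, $\|\B\|_{L_1}<19$, and $|r_{ij}|\le1-\lambda_{\min}(\R)\le 1-0.46^2$ for $i\ne j$. Let the $\xi_{it}$ be centered standard exponential variables. Take one factor $f_t=(-1)^t\zeta$, where $\zeta$ is an independent symmetric random sign, and take $\hat\Om=\Om$. Then (A1) and (A3)--(A6) hold, and $N/T^2\to0$ as $n\to\infty$.

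For every $i$ we have $\mu_i=2\sum_kB_{ik}^3\ge2\{0.96^3-(d+1)\theta^3\}>1$. Entrywise, $\I_N-\B\ge\theta{\bf W}\ge0$, and so
\begin{align*}
\Om^{1/2}=\sum_{j\ge0}(\I_N-\B)^j\ge(\theta{\bf W})^n .
\end{align*}
The coordinate of $\Om^{1/2}\bm\mu$ at the root is therefore at least $(\theta d)^n=d^{n/3}\ge(N/2)^{1/3}$, whereas $\sqrt{T\log N}$ has order $N^{3/10}\sqrt{\log N}$. By Theorem \ref{sharp}(ii), the probability in \eqref{limit} tends to $0$.

\section{Conclusion}
The two statistics are asymptotically independent because the event that the maximum is small can be enforced by changing only a few coordinates. This gives a direct proof of the null limit of the Fisher combination test. The bound on $\Om^{1/2}$ has nothing to do with independence, and serves only to control the skewness bias of the $t$-ratios. We have treated the null hypothesis with serially independent errors. It would be interesting to adapt the argument to serially dependent errors, and to study a bias-corrected max-type statistic.

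\section{Appendix}
Sections \ref{s:lem} and \ref{s:main} replace the proofs of Theorem 1, Lemma 2 and Theorem 3 of \citet{ZZFW}, as far as these are needed for \eqref{limit}. Section \ref{s:py} proves the expansion of $T_{PY}$ that they take from \citet{PY}.

\subsection{Some useful lemmas}\label{s:lem}
Let $\bH$ be the orthogonal projection onto the columns of $\G$, and ${\bf M_F}$ the projection onto the orthogonal complement of the columns of ${\bf F}$. Put $\bm h={\bf M_F}\bm 1_T/|{\bf M_F}\bm 1_T|_2$. By (A3), the event $\lambda_{\min}(\G^\top\G)\ge\lambda T$ has probability arbitrarily close to one when $\lambda>0$ is small. We condition on factors in this event, and all bounds below are uniform over it. Since $\bm h$ is a unit vector in the range of $\bH$,
\begin{align*}
\textstyle\sum_th_t^2=1,\qquad h_t^2\le H_{tt}\le(1+K)/(\lambda T).
\end{align*}
Put $\A=\D^{-1/2}\bms^{1/2}=(a_{ik})$ and $\bm e_t=\A\bm\xi_t$. Then $\A\A^\top=\R$, so ${\bf O}=\Om^{1/2}\A$ is orthogonal. Define
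\begin{align*}
\z=\sum_th_t\bm e_t,\qquad \w=\Om^{1/2}\z=\sum_th_t{\bf O}\bm\xi_t,\qquad Q(\w)=\frac{\w^\top\R\w-N}{\sigma},
\end{align*}
where $\sigma^2=2\tr(\R^2)\in[2N,CN]$. Under $H_0$, $\z$ is the vector of $t$-ratios computed with the true variances, and $\w^\top\R\w=|\z|_2^2$.

We use two standard moment bounds. For martingale differences $X_j$ and $k\ge2$, the inequalities of Burkholder and Minkowski give
\begin{align}\label{burk}
\Big\|\sum_jX_j\Big\|_k^2\le C_k\sum_j\|X_j\|_k^2 .
\end{align}
In particular, a linear form in the $\xi_{it}$ with coefficient vector $\bm a$ has $L^{8+c}$ norm at most $C|\bm a|_2$. For a symmetric matrix $\bS$, expanding the square gives
\begin{align}\label{quad}
\var(\bm\xi_t^\top\bS\bm\xi_t)=2\tr(\bS^2)+\sum_kS_{kk}^2(E\xi_{kt}^4-3)\le C\,\tr(\bS^2).
\end{align}

\begin{lemma}\label{gauss}
If $\g\sim N(\bm 0,\I_N)$, then $P\{Q(\g)<x,\ |\g|_\infty^2-u^2<y\}\to\Phi(x)F(y)$.
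\end{lemma}
\proof Diagonalizing $\R$, whose eigenvalues are bounded, and applying Lyapunov's theorem gives $Q(\g)\to N(0,1)$ in distribution. Let $l=(u^2+y)^{1/2}$ and $p_N=P(|g_1|\ge l)$. By Mills' ratio, $Np_N\to\pi^{-1/2}e^{-y/2}$, so $P(|\g|_\infty<l)=(1-p_N)^N\to F(y)$.

Form $\g'$ from $\g$ by replacing each coordinate with $|g_i|\ge l$ by an independent draw from $N(0,1)$ conditioned on $(-l,l)$. The coordinates of $\g'$ are i.i.d.\ with this conditioned law. Thus $\g'$ has the law of $\g$ given $|\g|_\infty<l$, and
\begin{align*}
P\{Q(\g)<x,\ |\g|_\infty<l\}=P\{Q(\g')<x\}\,P(|\g|_\infty<l).
\end{align*}
The number $J$ of replaced coordinates has mean $Np_N=O(1)$. Moreover $|\g'|_\infty\le|\g|_\infty=O_p(\sqrt{\log N})$, and $\|\R\|_{L_1}\le K^2$ by (A6). Hence
\begin{align*}
|Q(\g)-Q(\g')|=\frac{|(\g-\g')^\top\R(\g+\g')|}{\sigma}\le\frac{4K^2J|\g|_\infty^2}{\sigma}=O_p\Big(\frac{\log N}{\sqrt N}\Big),
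\end{align*}
and so $P\{Q(\g')<x\}\to\Phi(x)$. \hfill$\Box$

\begin{lemma}\label{swap}
Under (A1), (A3), (A5), (A6) and $N/T^2\to0$, Lemma \ref{gauss} holds with $\w$ in place of $\g$.
\end{lemma}
\proof Let $\beta=\log^2N$ and
\begin{align*}
m(\w)=\log\sum_i(e^{\beta w_i}+e^{-\beta w_i}),\qquad V(\w)=2u\{m(\w)/\beta-u\}.
\end{align*}
Since $0\le m(\w)-\beta|\w|_\infty\le\log(2N)$, we have $V(\w)=2u(|\w|_\infty-u)+o(1)$. Also $|\w|_\infty^2-u^2=2u(|\w|_\infty-u)+(|\w|_\infty-u)^2$. So if either of $V(\w)$ and $|\w|_\infty^2-u^2$ is $O_p(1)$, they differ by $o_p(1)$, and the same is true for $\g$. It therefore suffices to show that $Ee^{\im f(\w)}-Ee^{\im f(\g)}\to0$ for $f=aQ+bV$ with $a,b$ fixed.

Replace $\bm\xi_1,\dots,\bm\xi_T$ one at a time by independent $N(\bm 0,\I_N)$ vectors. This turns $\w$ into an $N(\bm 0,\I_N)$ vector. At step $t$ the argument of $f$ is $\w^\circ+\x$. Here $\x=h_t{\bf O}\bm\xi$, the vector $\bm\xi$ is either $\bm\xi_t$ or its replacement, and $\w^\circ$ is independent of both. Put $\eta=\beta/\sqrt T\to0$. By \eqref{burk}, $\|w_i^\circ\|_8\le C$ and $\|\beta x_i\|_8\le C\eta$. We claim that
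\begin{align}\label{taylor}
\begin{gathered}
f(\w^\circ+\x)=f_0+f_1+f_2+f_3,\\
\|f_1\|_3\le C\eta,\qquad \|f_2\|_2\le C\eta^2,\qquad \|f_3\|_1\le C(\eta^3+N\eta^8),
\end{gathered}
\end{align}
where for $k\le2$ the term $f_k$ is a polynomial in $\x$ of degree at most $k$, with coefficients determined by $\w^\circ$.

For $Q$, take $f_0=Q(\w^\circ)+h_t^2N/\sigma$, $f_1=2\x^\top\R\w^\circ/\sigma$, $f_2=(\x^\top\R\x-h_t^2N)/\sigma$ and $f_3=0$. Applying \eqref{burk} conditionally on $\w^\circ$ gives $\|f_1\|_3\le C|h_t|\,\big\||\w^\circ|_2\big\|_3/\sigma\le C|h_t|$, and \eqref{quad} gives $\|f_2\|_2\le Ch_t^2$.

For $V$ it is enough to treat $m$, since $2u/\beta\to0$. Use the second order Taylor expansion of $s\mapsto m(\w^\circ+s\x)$ on $[0,1]$. The $k$th derivative of this function is the $k$th cumulant of a variable that takes the values $\pm\beta x_i$ with probabilities proportional to $e^{\pm\beta(w_i^\circ+sx_i)}$. For $k\le3$ its absolute value is thus at most $C\sum_i\pi_i(s)|\beta x_i|^k$, where $\pi_i(s)$ is the total probability of index $i$. The weights $\pi_i(0)$ sum to one and are independent of $\x$, so Jensen's inequality gives the bounds on $f_1$ and $f_2$. If $|\beta\x|_\infty\le1$ then $\pi_i(s)\le e^2\pi_i(0)$, and otherwise $|\beta\x|_\infty^3\le\sum_i|\beta x_i|^8$. In both cases
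\begin{align*}
|f_3|\le C\sum_i\pi_i(0)|\beta x_i|^3+C\sum_i|\beta x_i|^8,
\end{align*}
which proves \eqref{taylor}.

Now
\begin{align*}
\big|e^{\im f}-e^{\im f_0}(1+\im f_1+\im f_2-f_1^2/2)\big|\le|f_1|^3+|f_1f_2|+f_2^2+|f_3| .
\end{align*}
The subtracted term is a polynomial of degree at most two in $\bm\xi$, so it has the same expectation for both choices of $\bm\xi$. Summing over the $T$ steps,
\begin{align*}
|Ee^{\im f(\w)}-Ee^{\im f(\g)}|\le CT(\eta^3+N\eta^8)=C(\beta^3T^{-1/2}+\beta^8NT^{-3})\to0 .
\end{align*}
This proves the lemma. \hfill$\Box$

\medskip
The last lemma concerns the sum-type statistic alone. It is due to \citet{PY}. Because their conditions are formulated differently, we prove it under the present ones in Section \ref{s:py}.

\begin{lemma}\label{py}
Under $H_0$, (A1), (A3), (A5), (A6) and $N/T^2\to0$, we have $T_{PY}=Q(\w)+o_p(1)$.
\end{lemma}

\subsection{Proof of Theorem \ref{main}}\label{s:main}
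Write $\bm e_{i\cdot}=(e_{i1},\dots,e_{iT})^\top$ and $q=4+c/2$, and put
\begin{align*}
s_{ij}=v^{-1}\bm e_{i\cdot}^\top(\I_T-\bH)\bm e_{j\cdot},\qquad b_{ij}=v^{-1}\sum_t(e_{it}e_{jt}-r_{ij}).
\end{align*}
Under $H_0$ we have $t_i=z_i/\sqrt{s_{ii}}$ and $\hat\rho_{ij}=s_{ij}/\sqrt{s_{ii}s_{jj}}$. Note that $s_{ij}-r_{ij}-b_{ij}=v^{-1}\{(p+1)r_{ij}-\bm e_{i\cdot}^\top\bH\bm e_{j\cdot}\}$, and that $\bm e_{i\cdot}^\top\bH\bm e_{j\cdot}$ is a sum of $p+1$ products of two linear forms of unit variance. So \eqref{burk} gives
\begin{align}\label{sij}
\|b_{ij}\|_q\le CT^{-1/2},\qquad \|s_{ij}-r_{ij}-b_{ij}\|_q\le CT^{-1}.
\end{align}
By a union bound,
\begin{align}\label{smax}
\max_i|s_{ii}-1|=O_p(N^{1/q}T^{-1/2})=O_p(T^{-\kappa}),\qquad \kappa=1/2-2/q>0 .
\end{align}
Lemma \ref{swap} gives $|\w|_\infty=O_p(\sqrt{\log N})$. By (A6) the same bound holds for $\z=\R^{1/2}\w$, and by \eqref{smax} it holds for $\bm t$, with $|\bm t-\z|_\infty=O_p(T^{-\kappa}\sqrt{\log N})$. Hence, by (A4) and (A7),
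\begin{align*}
|\hat\Om^{1/2}\bm t-\w|_\infty\le\|\hat\Om^{1/2}-\Om^{1/2}\|_{L_1}|\bm t|_\infty+\|\Om^{1/2}\|_{L_1}|\bm t-\z|_\infty=o_p(1/\sqrt{\log N}).
\end{align*}
This is the only use of (A7). It follows that $M_{\hat\Om^{1/2}}=|\w|_\infty^2+o_p(1)$. Lemmas \ref{swap} and \ref{py} and Slutsky's theorem now give \eqref{limit}. \hfill$\Box$

\subsection{Proof of Lemma \ref{py}}\label{s:py}
We have $Nv/(v-2)=N+o(\sqrt N)$, and $Q(\w)=O_p(1)$ by Lemma \ref{swap}. So it suffices to prove
\begin{align}\label{two}
|\bm t|_2^2=|\z|_2^2+o_p(\sqrt N),\qquad \sum_{i\ne j}\tilde\rho_{ij}^2=\sum_{i\ne j}r_{ij}^2+o_p(N).
\end{align}

\paragraph{The numerator.} Let $\psi_{it}=e_{it}^2-1$ and $\varrho_i=(s_{ii}-1)^2+|s_{ii}-1-b_{ii}|$. By \eqref{sij}, $\|\varrho_i\|_{q/2}\le C/T$. By \eqref{smax}, with probability tending to one, $|s_{ii}^{-1}-1+b_{ii}|\le2\varrho_i$ for all $i$. Thus
\begin{align*}
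|\bm t|_2^2=|\z|_2^2-Z+O_p(N/T),\qquad Z=\sum_iz_i^2b_{ii},
\end{align*}
and $EZ=v^{-1}\sum_{i,t}h_t^2E(e_{it}^2\psi_{it})=O(N/T)$. Fix $t$, and let $z_i^\circ$, $b_i^\circ$ be $z_i$, $b_{ii}$ with the $t$th summand deleted. Then
\begin{align*}
Z-\sum_i(z_i^\circ)^2b_i^\circ={}&2h_t\sum_iz_i^\circ b_i^\circ e_{it}+\frac1v\sum_i(z_i^\circ)^2\psi_{it}\\
&+\sum_i\Big\{h_t^2e_{it}^2b_i^\circ+\frac{(2h_tz_i^\circ e_{it}+h_t^2e_{it}^2)\psi_{it}}{v}\Big\}.
\end{align*}
Given the other periods, the first term on the right is a linear form in $\bm\xi_t$ and the second is a centered quadratic form. Since $\A$ has bounded spectral norm, \eqref{burk} and \eqref{quad} show that each has second moment $O(N/T^2)$. Each summand of the third term has $L^2$ norm $O(T^{-3/2})$. The Efron--Stein inequality says that $\var(Z)\le\sum_tE(Z-Z_t)^2$ whenever each $Z_t$ is a function of $(\bm\xi_s)_{s\ne t}$. It gives $\var(Z)\le C(N/T+N^2/T^2)=o(N)$. As $N/T=o(\sqrt N)$, the first part of \eqref{two} follows.

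\paragraph{The denominator.} This is a thresholding argument in the manner of \citet{BL}. Fix a small $\epsilon\in(0,1/4)$. Let $\bar b_{ij}$ be obtained from $b_{ij}$ by setting each summand $e_{it}e_{jt}-r_{ij}$ to zero when its absolute value exceeds $L=T^{1/(q-2)}$, and then recentering. Write $s_{ij}=r_{ij}+\bar b_{ij}+d_{ij}$. By \eqref{sij},
\begin{align*}
Ed_{ij}^2\le CT^{-2}+CT^{-1}L^{2-q}\le CT^{-2}.
\end{align*}
Let $\tilde s_{ij}=\tilde\rho_{ij}\sqrt{s_{ii}s_{jj}}$ and $\tau'=(1-3\epsilon)\tau$. When $\max_i|s_{ii}-1|\le\epsilon$, the number $\tilde s_{ij}$ is $s_{ij}$ thresholded at a level in $[(1-\epsilon)\tau,2\tau]$, and then
\begin{align}\label{thr}
(\tilde s_{ij}-r_{ij})^2\le C_\epsilon\big\{\tau|r_{ij}|+d_{ij}^2+\bar b_{ij}^2I(|\bar b_{ij}|>\tau')\big\}.
\end{align}
Indeed, $|\tilde s_{ij}-r_{ij}|\le2\tau+|\bar b_{ij}|+|d_{ij}|$ always holds, and this gives \eqref{thr} if $|r_{ij}|>\epsilon\tau$, $|d_{ij}|>\epsilon\tau$ or $|\bar b_{ij}|>\tau'$. In the remaining case $\tilde s_{ij}=0$ and $r_{ij}^2\le\tau|r_{ij}|$.

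Summed over $i\ne j$, the first two terms in braces have expectation at most $\tau K^2N+CN^2/T^2=o(N)$. For the third, \eqref{quad} gives
\begin{align*}
\sum_{i,j}|\var(e_{it}e_{jt})-1|\le\sum_{i,j}\Big(r_{ij}^2+C\sum_ka_{ik}^2a_{jk}^2\Big)\le CN .
\end{align*}
So only $O(N)$ pairs have $\var(e_{it}e_{jt})>1+\epsilon$, and together they contribute $O(N/T)$. For the other pairs, since $L\log T=o(\sqrt T)$, Bernstein's inequality gives for large $T$
\begin{align*}
P(\sqrt v\,|\bar b_{ij}|>s)\le2\exp\{-s^2/(2+4\epsilon)\},\qquad 0\le s\le\log T .
\end{align*}
Apply this at $s=\sqrt v\,\tau'$ and at $s=\log T$, and use $v\tau^2\sim2\delta\log N$ and $\bar b_{ij}^2\le CT$. With $\delta'=\delta(1-3\epsilon)^2/(1+3\epsilon)$ we obtain
\begin{align*}
E\,\bar b_{ij}^2I(|\bar b_{ij}|>\tau')\le CN^{-\delta'}T^{-1}\log^2T+CTe^{-(\log T)^2/3}.
\end{align*}
This is $o(1/N)$ for small $\epsilon$, because then $N^{1-\delta'}=O(T^{1-\gamma/2})$. Therefore $\sum_{i\ne j}(\tilde s_{ij}-r_{ij})^2=o_p(N)$. Together with $\tr(\R^2)\le CN$ and \eqref{smax}, this gives the second part of \eqref{two}. \hfill$\Box$

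\subsection{Proof of Theorem \ref{sharp}}
Let $a_T=(2v)^{-1}\sum_th_t$. Since $\sum_th_t=|{\bf M_F}\bm 1_T|_2\in[\sqrt{\lambda T},\sqrt T]$, the number $a_T$ has exact order $T^{-1/2}$. By Lemmas \ref{swap} and \ref{py}, (A4) and $|\bm t|_\infty=O_p(\sqrt{\log N})$, both parts follow from
\begin{align}\label{bias}
|\Om^{1/2}\bm t-\w+a_T\Om^{1/2}\bm\mu|_\infty=o_p(1/\sqrt{\log N}).
\end{align}

A standard interpolation argument shows that $\Om^{1/2}$ is bounded on $\ell_k$ for some fixed $k>2$. The matrix ${\bf P}=\I_N-\R^{1/2}/\lambda_{\max}(\R^{1/2})$ has norm at most $1-c_3^{-1}$ on $\ell_2$ and at most $1+K$ on $\ell_\infty$. By the Riesz--Thorin theorem its norm on $\ell_k$ is at most $(1-c_3^{-1})^{2/k}(1+K)^{1-2/k}$. Fix $k\in(2,\min\{q/2,8/3\}]$ for which this is less than one, and sum the series $\Om^{1/2}=\sum_{j\ge0}{\bf P}^j/\lambda_{\max}(\R^{1/2})$.

With probability tending to one, $|t_i-z_i+z_ib_{ii}/2|\le C|\z|_\infty\varrho_i$ for all $i$. Moreover,
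\begin{align*}
z_ib_{ii}=2a_T\mu_i+\frac1v\sum_th_t(e_{it}\psi_{it}-\mu_i)+U_i,\qquad U_i=\frac1v\sum_{s\ne t}h_se_{is}\psi_{it}.
\end{align*}
The middle term has $L^k$ norm $O(1/T)$ by \eqref{burk}, and so does $\varrho_i$. Hence
\begin{align*}
|\bm t-\z+a_T\bm\mu+\bm U/2|_k=O_p(N^{1/k}T^{-1}\sqrt{\log N})=o_p(1/\sqrt{\log N}),
\end{align*}
and this bound survives multiplication by $\Om^{1/2}=(\omega_{ji})$.

It remains to bound $\Om^{1/2}\bm U$. Its $j$th coordinate is $v^{-1}\sum_{s\ne t}h_sX_{st}$, where $X_{st}=\sum_i\omega_{ji}\psi_{it}e_{is}$. Applying \eqref{burk} conditionally on $\bm\xi_t$ gives $\|X_{st}\|_q^2\le C\sum_i\omega_{ji}^2\|\psi_{it}\|_q^2\le C$. Also, $X_{st}$ has mean zero given either $\bm\xi_s$ or $\bm\xi_t$. We may therefore apply \eqref{burk} to the outer sum and then to the inner sum, separately for $s<t$ and $s>t$. This yields $\|(\Om^{1/2}\bm U)_j\|_q^2\le Cv^{-2}\sum_{s,t}h_s^2\le C/T$. As in \eqref{smax}, $|\Om^{1/2}\bm U|_\infty=O_p(T^{-\kappa})$, and \eqref{bias} follows. \hfill$\Box$

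\end{document}
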